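\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\title{Nearly Invariant Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
Noether's theorem for optimal control turns invariance to first order in a parameter into a conservation law. When the invariance fails by $\eps$, Noether's quantity can drift along Pontryagin extremals by $\eps$ times the horizon. We prove that it is far more stable along minimizers, provided the defect is at most $\eps\min\{1,|s|\}$ for all values $s$ of a group parameter. We consider $C^1$ data, an arbitrary control set, and a normal minimizer which obeys uniform bounds and whose costate is uniformly unique on time windows of bounded length. The mean oscillation of Noether's quantity then tends to zero with $\eps$, uniformly in the horizon. So does its oscillation, if the bound on the defect is periodic in $s$. With Lipschitz derivatives and a uniform controllability condition, which can be met through interior controls or through switching times, the oscillation is $O(\sqrt{\eps}\,N)$. Here $N$ is an explicit index of the way the symmetry is broken, and it grows at most logarithmically with the horizon. For every nonzero defect profile and every horizon of length at least $2/\sqrt\eps$, the order $\min\{1,\sqrt\eps\,N\}$ is attained.
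\end{abstract}

\section{Introduction}

Emmy Noether \cite{Noether} proved in 1918 that a continuous symmetry of the problem
\[
\int_a^b L\left(t,x(t),\dot x(t)\right)dt\longrightarrow\min
\]
yields a quantity which is constant along its extremals. The principle was carried over to optimal control by Djuki\'c \cite{Djukic}, van der Schaft \cite{Schaft} and Sussmann \cite{Sussmann}, among others. A version for differential constraints, with a converse, appeared recently in \cite{LSZ}. Torres \cite[Theorem~5.1]{Torres} showed that it is enough to have invariance up to an exact differential and up to terms $o(s)$ in the parameter $s$ (quasi-invariance). All these results need the terms of first order in $s$ to cancel exactly, and an arbitrarily small perturbation of the data can destroy this cancellation.

For perturbed problems one has the balance law of Frederico and Torres \cite{FT} and the theory of approximate Noether symmetries (see e.g.\ \cite{GHU,GO}). These control the time derivative of a Noether quantity $C$. A derivative of size $\eps$ gives an error $\eps(b-a)$, which says nothing on long intervals. Along extremals this error does occur (Example~\ref{ex:extremal}).

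In two special settings of the calculus of variations, minimizers are known to behave better than extremals. For small perturbations of a convex integrable Hamiltonian on a torus, the momenta of minimal orbits stay nearly constant for all time. This goes back to Bernstein and Katok \cite{BK}, and a bound $O(\sqrt\eps)$ for calibrated curves is in Kaloshin and Zhang \cite[\S 7.3]{KZ}. For $L=|\dot x|^\beta/\beta-U(t,x)$, with $U$ and $\nabla U$ bounded, Khanin, Khmelev and Sobolevskii \cite{KKS} proved that the final velocity of a minimizer with free initial point is at most of order $(\log(b-a))^{2/\beta}$, and that this is sharp. These are the closest results known to us. In both settings the Lagrangian is convex in the velocity and every curve is admissible.

Here we prove a Noether theorem for optimal control problems whose symmetry is broken in the cost and in the dynamics. The symmetry is a flow on the $(t,x)$-space with a gauge term. Its defect at the parameter value $s$ is bounded by $\eps d(s)$, for a given profile $d$ (Definition~\ref{d:inv}). No convexity or coercivity is required, and the control set is arbitrary. We assume that the minimizer is normal and obeys uniform a priori bounds, and that its costate is uniformly unique on time windows (Section~\ref{s:PMP}). Then $C$ is nearly constant in the mean on every subinterval, however long (Theorem~\ref{t:main}). If the derivatives of the data are Lipschitz and a uniform controllability condition holds, then
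\begin{equation}\label{eq:intro}
\max_{[a,b]}C-\min_{[a,b]}C\le \text{const}\cdot\sqrt\eps\;N_d\!\left(\sqrt\eps\,(b-a)\right).
\end{equation}
The index $N_d(R)$ is always $O(\log R)$ for large $R$, and it is bounded when $d$ is periodic. We show that \eqref{eq:intro} is sharp for every nonzero profile, as long as $b-a\ge2/\sqrt\eps$ and $\sqrt\eps N_d\le1$ (Theorem~\ref{t:sharp}). The conservation law of \cite{Torres}, for all extremals, is the case of zero defect in Theorem~\ref{t:drift}. Examples show that neither minimality nor the hypothesis on the costate can be dropped from Theorem~\ref{t:main}.

Several ingredients are borrowed. Letting the group parameter depend on time is a classical device in proofs of Noether's theorem. Shifting part of a minimizer by a period is standard in the theory of minimal orbits. The comparison of averages over growing time scales, and the use of a moving potential for lower bounds, come from \cite{KKS}. The new elements are an inequality valid for control systems (Theorem~\ref{t:fund}), the index $N_d$, and the matching bounds for all profiles.

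\section{The Maximum Principle and the Costate}\label{s:PMP}

Problem $(P)$ is
\[
J=\int_a^b L(t,x(t),u(t))\,dt\longrightarrow\min,\qquad \dot x(t)=\varphi(t,x(t),u(t))\ \text{ a.e.}
\]
Here $x:[a,b]\to\R^n$ is absolutely continuous, $u:[a,b]\to\Omega\subseteq\R^m$ is measurable and bounded, and $L,\varphi$ are $C^1$ on $\R\times\R^n\times\R^m$. By a \emph{minimizer} we mean a pair which minimizes $J$ among the admissible pairs with the same values $x(a)$ and $x(b)$. A global minimizer under any boundary conditions has this property.

Let $H=\psi_0L+\psi\cdot\varphi$. An \emph{extremal} is an admissible pair together with a constant $\psi_0\le0$ and an absolutely continuous $\psi(\cdot)$, not both zero, such that almost everywhere
\[
\dot\psi=-H_x,\qquad H(t,x(t),u(t),\psi_0,\psi(t))=\max_{v\in\Omega}H(t,x(t),v,\psi_0,\psi(t)).
\]

\begin{theorem}[\cite{PMP}; see also \cite{TorresH}]\label{t:PMP}
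Every minimizer belongs to an extremal. Along any extremal, $H$ agrees almost everywhere with an absolutely continuous function $H[t]$ whose derivative is $H_t$.
\end{theorem}

An extremal is \emph{normal} if $\psi_0=-1$. We then write $H(t,y,v)$ for $H(t,y,v,-1,\psi(t))$.

Fix $M\ge1$, a closed ball $B\subset\R^m$, and a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Note that $\omega(k\rho)\le k\omega(\rho)$ for $k\ge1$, and that $\omega(\rho)\ge\rho$ for $\rho\le1$.

\begin{definition}\label{d:bounded}
A normal extremal is \emph{bounded by} $(M,\omega,B)$ if $u(t)\in B$, $|\psi(t)|\le M$, and the following holds on the tube
\[
\mathcal R=\{(t,y,v):\ t\in[a,b],\ |y-x(t)|\le1,\ v\in B\}.
\]
The functions $L,\varphi$ and their first partial derivatives are bounded by $M$. Their derivatives in $x$ and $u$ change by at most $M\omega(|y-y'|+|v-v'|)$ between $(t,y,v)$ and $(t,y',v')$.
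\end{definition}

Every normal extremal is bounded by some triple. The constants in our estimates will depend on the triple, but not otherwise on $b-a$.

We also fix a partition $a=t_0<\dots<t_p=b$ into \emph{windows} $I_j=[t_{j-1},t_j]$ with $1/M\le|I_j|\le M$. Let $\Gamma(t,t')$ be the transition matrix of $A(t)=\varphi_x(t,x(t),u(t))$. For measurable $v:I_j\to\Omega\cap B$ put
\begin{align*}
\Delta_j(v)&=\int_{I_j}\Gamma(t_j,t)\left[\varphi(t,x,v)-\varphi(t,x,u)\right]dt,\\
E_j(v)&=\int_{I_j}\left[H(t,x,u)-H(t,x,v)\right]dt\ \ge0 .
\end{align*}
The solutions of the adjoint equation with $\psi_0=-1$ are $\psi(t)+\Gamma(t_j,t)^Tq$, $q\in\R^n$. Such a solution violates the maximality condition over $\Omega\cap B$ on $I_j$ exactly when $q\cdot\Delta_j(v)>E_j(v)$ for some $v$. The next definition asks that this happen for all $q\neq0$, uniformly in $j$.

\begin{definition}\label{d:unique}
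The costate is \emph{uniformly unique}, with margin $\mu:(0,1]\to(0,\infty)$, if for every $j$ and every $q$ with $0<|q|\le1$ there is $v$ such that $q\cdot\Delta_j(v)-E_j(v)\ge\mu(|q|)$.
\end{definition}

\begin{definition}\label{d:contr}
Let $M'\ge1$ and $0\le\kappa\le1$. The extremal is \emph{$(M',\kappa)$-controllable} if for every $j$ there are controls $u_w:I_j\to\Omega\cap B$, defined for $w\in\R^n$ with $|w|\le1/M'$ and depending continuously on $w$ in $L^1$, such that
\begin{gather*}
\|u_w-u\|_{L^1(I_j)}\le M'|w|,\qquad |\Delta_j(u_w)-w|\le|w|/2,\\
E_j(u_w)\le|w|\left(\kappa+M'\omega(|w|)\right).
\end{gather*}
When $\kappa=0$ we call the extremal \emph{$M'$-regular}.
\end{definition}

Proposition~\ref{p:regular} gives two rank tests for regularity. Uniform uniqueness gives controllability with every positive $\kappa$.

\begin{lemma}\label{l:unique}
If the costate is uniformly unique and $0<\kappa\le1$, then the extremal is $(M',\kappa)$-controllable, with $M'$ depending only on $n,M,B,\mu,\kappa$.
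\end{lemma}

\begin{proof}
Fix $j$ and put $\rho=\kappa/\sqrt n$, $\mu_0=\mu(\rho)/2$. By compactness there are $v_1,\dots,v_k$ with $\max_i\left(q\cdot\Delta_j(v_i)-E_j(v_i)\right)>\mu_0$ on the sphere $|q|=\rho$. The polyhedron
\[
\Pi=\{q:\ q\cdot\Delta_j(v_i)\le E_j(v_i)+\mu_0\ \text{ for all } i\}
\]
is convex, contains $0$ and misses this sphere. Hence it lies in the ball of radius $\rho$. Let $w$ be plus or minus a coordinate vector. Linear programming duality gives $\alpha_i(w)\ge0$ with $\sum\alpha_i(w)\Delta_j(v_i)=w$ and $\sum\alpha_i(w)(E_j(v_i)+\mu_0)=\max_\Pi q\cdot w\le\rho$. Extend the $\alpha_i$ linearly to each orthant. They are then continuous and nonnegative, and
\[
\sum_i\alpha_i(w)\Delta_j(v_i)=w,\qquad \sum_i\alpha_i(w)\left(E_j(v_i)+\mu_0\right)\le\kappa|w| .
\]
Put $\sigma_0=0$ and $\sigma_i=\alpha_1(w)+\dots+\alpha_i(w)$. If $|w|\le\mu_0$, then $\sigma_k\le|w|/\mu_0\le1$.

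Let $G$ be the vector function on $I_j$ formed by the constant $1$ and the integrands of all the $\Delta_j(v_i)$ and $E_j(v_i)$. Repeated halving by Lyapunov's convexity theorem gives increasing measurable sets $S_\sigma\subseteq I_j$, $0\le\sigma\le1$, with $\int_{S_\sigma}G=\sigma\int_{I_j}G$. Let $u_w=v_i$ on $S_{\sigma_i}\setminus S_{\sigma_{i-1}}$ and $u_w=u$ elsewhere. This control depends continuously on $w$ in $L^1$. It satisfies $\Delta_j(u_w)=w$, $E_j(u_w)\le\kappa|w|$ and $\|u_w-u\|_{L^1}\le M\operatorname{diam}(B)|w|/\mu_0$.
\end{proof}

\section{The Near-Invariance Definition}

Write $z=(t,x)$ and $g=(1,\varphi)$, and let $D$ be the derivative in $z$. We consider transformations and gauge terms
\[
h^s(z,u)=\left(\Phi^s(z),U^s(z,u)\right),\qquad \Phi^s=(T^s,X^s),\qquad F^s(z)\in\R,
\]
with $h^0$ the identity and $F^0=0$. We assume that $U$ is continuous in $(s,z,u)$, and that $\Phi,F$ are $C^1$ in $(s,z)$ with continuous mixed derivatives $\partial_sD\Phi$, $\partial_sDF$. The generators are
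\[
\zeta=(\tau,\xi)=\partial_s\Phi^s|_{s=0},\qquad f=\partial_sF^s|_{s=0}.
\]
\emph{Noether's quantity} along an extremal is
\begin{equation}\label{eq:C}
C(t)=\psi_0f(t,x(t))+\psi(t)\cdot\xi(t,x(t))-H[t]\,\tau(t,x(t)).
\end{equation}

The \emph{transformed data} $L^s(z,u)$ and $g^s(z,u)=(1,\varphi^s(z,u))$ are defined by
\begin{equation}\label{eq:pull}
D\Phi^s\,g^s=\lambda\;g\circ h^s,\qquad L^s+DF^s\,g^s=\lambda\;L\circ h^s,\qquad\lambda>0 .
\end{equation}
When $D\Phi^s$ is invertible, they exist exactly where the first component of $(D\Phi^s)^{-1}g\circ h^s$ is positive. That component is $1/\lambda$, so the transformed data are unique and continuous. At any given point they exist for small $s$.

\begin{remark}\label{r:quasi}
In this notation, the quasi-invariance of \cite{Torres} says that $L^s-L=o(s)$ and $\varphi^s-\varphi=o(s)$. The proof in \cite{Torres} tacitly uses that $U^s\in\Omega$ for small $s$, and we make this explicit. There $T,X,F$ may formally depend on $u$. They cannot do so if they are to be absolutely continuous along all admissible pairs, since a control may jump between any two points of $\Omega$. Families with several parameters are treated one parameter at a time.
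\end{remark}

A \emph{profile} is an even, subadditive function $d$ on $\R$ with $0\le d(s)\le\min\{1,|s|\}$. It satisfies $|d(\sigma+s)-d(\sigma)|\le d(s)\le|s|$.

\begin{definition}\label{d:inv}
Let $\Phi^s$, $s\in\R$, be the flow of a complete $C^1$ vector field $\zeta$, and let $F^s=\int_0^sf\circ\Phi^\sigma\,d\sigma$ with $f\in C^1$. Problem $(P)$ is \emph{$(\eps,d)$-invariant} on $\mathcal R$ if, for all $s\in\R$ and all $(z,u)\in\mathcal R$ with $u\in\Omega$, we have $U^s(z,u)\in\Omega$, the transformed data exist, and
\[
|L^s-L|+|\varphi^s-\varphi|\le\eps\,d(s).
\]
\end{definition}

The next example shows that the definition covers problems which are not quasi-invariant under the given transformations.

\begin{example}[$n=4$, $m=2$]\label{ex:rot}
We add a force to \cite[Example~4.1]{Torres}. With $x_1,x_2,u\in\R^2$ and $\Omega=\R^2$, let
\[
\int_a^b|u|^2dt\longrightarrow\min,\qquad \dot x_1=x_2,\quad \dot x_2=-|x_1|^2x_1+u+\eps k(t,x_1),
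\]
where $k$ is $C^2$ and bounded by $1$ together with its first and second derivatives. Let $h^s$ apply the rotation $O^s$ by the angle $s$ to $x_1$, $x_2$ and $u$, and let $F^s=0$. Then $L^s=L$, and $\varphi^s$ arises by replacing $k$ with $O^{-s}k(t,O^sx_1)$. In general this is a change of first order in $s$. On $|x_1|\le\varrho+1$ the problem is $((\varrho+2)\eps,d_{\rm per})$-invariant, where
\[
d_{\rm per}(s)=\min\{1,\dist(s,2\pi\mathbb Z)\}.
\]
\end{example}

\begin{definition}
For a profile $d$ define $R_0=2$ and
\[
R_{k+1}=\max_{1\le s\le R_k}\frac{2s}{d(s)}\ \in[2R_k,\infty],
\]
with $R_{k+1}=\infty$ if $R_k=\infty$. The \emph{index} of $d$ is
\[
N_d(R)=\min\{k\ge1:\ R_k\ge R\}.
\]
\end{definition}

Since $R_k\ge2^{k+1}$, we have $N_d(R)\le\log_2R$ for $R\ge2$. This order is attained by $d(s)=\min\{1,|s|\}$. If $d(P)=0$ for some $P\ge1$, then $N_d\le2+\log_2P$. By subadditivity, such a $P$ exists exactly when $d$ is periodic. Intermediate growth also occurs (Example~\ref{ex:qp}).

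\section{The Fundamental Inequality}

The following assumptions are used in Theorems~\ref{t:fund} and \ref{t:main}.

\begin{description}
\item[(A)] The pair $(x,u)$ is a minimizer and belongs to a normal extremal bounded by $(M,\omega,B)$, with windows as in Section~\ref{s:PMP}. Problem $(P)$ is $(\eps,d)$-invariant on the tube $\mathcal R$. The functions $\tau,\xi,f$ and their derivatives in $x$ are bounded by $M$ on $\mathcal R$.
\end{description}

We write $K$ for constants which depend only on $M$, and $K'$ for constants which depend only on $M,M',\omega$. Let $c_j$ be the mean value of $C$ over $I_j$.

\begin{theorem}\label{t:fund}
Assume {\rm(A)}, and let the extremal be $(M',\kappa)$-controllable. There is $e_0\in(0,1/2]$, depending only on $M,M',\omega$, with the following property. Let $\theta:[a,b]\to\R$ be continuous, affine on each window, and zero at $a$ and $b$. Put
\[
\delta_j=\theta(t_j)-\theta(t_{j-1}),\qquad d_j=\max_{t\in I_j}d(\theta(t)).
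\]
If $\eps\le e_0$ and $|\delta_j|\le e_0$ for all $j$, then
\begin{equation}\label{eq:fund}
\Big|\sum_jc_j\delta_j\Big|\le\sum_j\Big(K\kappa|\delta_j|+K'|\delta_j|\,\omega(|\delta_j|)+K'\eps d_j\Big).
\end{equation}
\end{theorem}

\begin{remark}
Only the increments of $\theta$ are small, while $\theta$ itself may be large. The competitor constructed below is therefore not close to $x(\cdot)$. This is why \eqref{eq:fund} carries information which the maximum principle does not.
\end{remark}

\begin{proof}
For $(t,y,v)\in\mathcal R$ with $v\in\Omega$ define
\[
\tilde\varphi=(1+\dot\theta\tau)\,\varphi^{\theta(t)}-\dot\theta\xi,\qquad
\tilde L=(1+\dot\theta\tau)\,L^{\theta(t)}-\dot\theta f .
\]
We take $e_0\le1/(2M^2)$, so that $|\dot\theta\tau|\le1/2$.

\emph{Step 1: change of variables.} Let $(y,v)$ lie in the tube and satisfy $v(t)\in\Omega$, $\dot y=\tilde\varphi(t,y,v)$, $y(a)=x(a)$ and $y(b)=x(b)$. We claim that
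\begin{equation}\label{eq:comp}
\int_a^b\tilde L(t,y,v)\,dt\ge\int_a^bL(t,x,u)\,dt .
\end{equation}
Differentiating $\Phi^{s+\sigma}=\Phi^s\circ\Phi^\sigma$ and $F^{s+\sigma}=F^\sigma+F^s\circ\Phi^\sigma$ at $\sigma=0$ gives
\[
\partial_s\Phi^s=D\Phi^s\zeta,\qquad \partial_sF^s=f+DF^s\zeta .
\]
The equation for $y$ says that $(1,\dot y)+\dot\theta\zeta=(1+\dot\theta\tau)g^\theta$. Put $(\hat t(t),\hat x(t))=\Phi^{\theta(t)}(t,y(t))$. By \eqref{eq:pull},
\begin{align*}
\frac d{dt}(\hat t,\hat x)&=(1+\dot\theta\tau)\lambda\;g\circ h^\theta,\\
\tilde L+\frac d{dt}F^{\theta(t)}(t,y(t))&=(1+\dot\theta\tau)\left(L^\theta+DF^\theta g^\theta\right)=\frac{d\hat t}{dt}\;L\circ h^\theta .
\end{align*}
The function $\hat t$ is Lipschitz and fixes $a$ and $b$. Its derivative $(1+\dot\theta\tau)\lambda$ is bounded away from zero, because $1/\lambda$ is the restriction of an everywhere continuous function to a bounded set. So $\hat t$ is a bi-Lipschitz map of $[a,b]$ onto itself. As functions of $\hat t$, the state $\hat x$ and the control $U^{\theta}(t,y,v)$ form an admissible pair with the endpoints of $x$. Its cost is $\int_a^b\tilde L\,dt$, since $F^0=0$. This proves \eqref{eq:comp}.

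\emph{Step 2: correction on one window.} Fix $j$, and put $I=I_j$ and $e=|\delta_j|+\eps d_j\le2e_0$. For $t\in I$ we have $|\tilde\varphi-\varphi|\le Ke$. We look for a solution of $\dot y=\tilde\varphi(t,y,u_w)$ of the form $y=x+r$, with $r=0$ at both ends of $I$. The equation reads $\dot r=Ar+\beta_w+\nu_{r,w}$, where
\begin{align*}
\beta_w&=\varphi(t,x,u_w)-\varphi(t,x,u),\\
\nu_{r,w}&=(\tilde\varphi-\varphi)(t,x+r,u_w)+\left[\varphi(t,x+r,u_w)-\varphi(t,x,u_w)-Ar\right].
\end{align*}
We have $\|\beta_w\|_{L^1}\le MM'|w|$. The bracket is at most $M|r|\,\omega(|r|+|u_w-u|)$. With $\|r\|$ the maximum norm, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_I|r|\,\omega(|r|+|u_w-u|)\,dt\le K'\|r\|\,\omega(\|r\|+|w|).
\end{equation}
Hence $\|\nu_{r,w}\|_{L^1}\le K_1e+K'\|r\|\omega(\|r\|+|w|)$, where $K_1\ge1$ depends only on $M$.

The number $\gamma=\exp(M^2)$ bounds $\Gamma$ on $I\times I$. Put $\rho=4\gamma K_1e$ and
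\[
\mathcal K=\{(r,w)\in C(I;\R^n)\times\R^n:\ \|r\|\le(\gamma MM'+1)\rho,\ |w|\le\rho\}.
\]
If $e_0$ is small enough, then on $\mathcal K$ we have $\|r\|\le1$, $|w|\le1/M'$ and $\|\nu_{r,w}\|_{L^1}\le2K_1e=\rho/(2\gamma)$. Define
\[
\bar r(t)=\int_{t_{j-1}}^t\Gamma(t,t')\left(\beta_w+\nu_{r,w}\right)(t')\,dt',\qquad\bar w=w-\bar r(t_j).
\]
Then $\|\bar r\|\le\gamma MM'\rho+\rho/2$ and $|\bar w|\le|w-\Delta_j(u_w)|+\rho/2\le\rho$. So $(r,w)\mapsto(\bar r,\bar w)$ maps $\mathcal K$ into itself. This map is continuous, by dominated convergence along subsequences on which $u_w$ converges almost everywhere. The functions $\bar r$ have a common Lipschitz constant. Schauder's theorem gives a fixed point, and at a fixed point $r(t_{j-1})=r(t_j)=0$. We have found $y=x+r$ and $v=u_w$, with
\begin{equation}\label{eq:sizes}
|w|\le Ke,\qquad\|r\|+\|v-u\|_{L^1}\le K'e .
\end{equation}

\emph{Step 3: the cost of the correction.} Let $\tilde H=\psi(t)\cdot\tilde\varphi-\tilde L$. Integration by parts and the adjoint equation give $\int_I\psi\cdot\dot r=\int_IH_x(t,x,u)\cdot r$. Therefore
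\begin{multline*}
\int_I\left[\tilde L(t,y,v)-L(t,x,u)\right]dt=E_j(v)\\
-\int_I\left[H(t,y,v)-H(t,x,v)-H_x(t,x,u)\cdot r\right]dt-\int_I(\tilde H-H)(t,y,v)\,dt .
\end{multline*}
By \eqref{eq:sizes}, $E_j(v)\le K\kappa e+K'e\omega(e)$. By \eqref{eq:jensen}, the first integral on the right has absolute value at most $K'e\omega(e)$. For the last one, write
\[
\tilde H-H=(1+\dot\theta\tau)\left[\psi\cdot(\varphi^\theta-\varphi)-(L^\theta-L)\right]-\dot\theta\left[-f+\psi\cdot\xi-H\tau\right].
\]
The first term is at most $K\eps d_j$ in absolute value. The last bracket is $K$-Lipschitz in $(y,v)$, and at $(x(t),u(t))$ it equals $C(t)$ almost everywhere. Thus
\[
-\int_I(\tilde H-H)\,dt\le c_j\delta_j+K\eps d_j+K'e^2 .
\]
Finally, $e^2\le e\omega(e)\le4|\delta_j|\omega(|\delta_j|)+4\eps d_j$. We obtain
\[
\int_I\left[\tilde L(t,y,v)-L(t,x,u)\right]dt\le c_j\delta_j+K\kappa|\delta_j|+K'|\delta_j|\omega(|\delta_j|)+K'\eps d_j .
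\]
The pairs $(y,v)$ of the different windows join continuously. Summing over $j$ and using \eqref{eq:comp} bounds $-\sum c_j\delta_j$ by the right side of \eqref{eq:fund}. The same argument with $-\theta$ completes the proof.
\end{proof}

\section{The Noether Theorem and Approximate Conservation Laws}

We begin with the local estimate, which holds for all extremals. It is a quantitative form of the computation in \cite{Torres} (cf.\ \cite{FT}), and it needs no differentiability of $U$.

\begin{theorem}\label{t:drift}
Consider any extremal and any family $h^s$, not necessarily a flow. Suppose that, for almost every $t$, we have $U^s(t,x(t),u(t))\in\Omega$ for all small $s$. Then, almost everywhere along the extremal,
\[
|\dot C(t)|\le\left(|\psi_0|+|\psi(t)|\right)\limsup_{s\to0}\frac{|L^s-L|+|\varphi^s-\varphi|}{|s|}.
\]
\end{theorem}

By Remark~\ref{r:quasi} this contains \cite[Theorem~5.1]{Torres}. Under (A) it gives $|\dot C|\le K\eps$, and so an error $K\eps(b-a)$. Our main result removes the factor $b-a$. We write $C_I$ for the mean of $C$ over $I$, and $\osc C=\max_{[a,b]}C-\min_{[a,b]}C$.

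\begin{theorem}\label{t:main}
Assume {\rm(A)}. The estimates
\begin{gather}
\frac1{|I|}\int_I|C-C_I|\,dt\le\eta\quad\text{for every interval } I\subseteq[a,b],\label{eq:bmo}\\
\osc C\le\eta\;N_d\big(\delta(b-a)\big)\label{eq:osc}
\end{gather}
hold in each of the following cases.
\begin{description}
\item[(i)] The costate is uniformly unique with margin $\mu$, the number $\eta>0$ is arbitrary, $\delta=\sqrt\eps$, and $0<\eps\le\eps_0$. Here $\eps_0>0$ depends only on $\eta,n,M,\omega,B,\mu$.
\item[(ii)] The extremal is $M'$-regular, $\delta\in(0,1]$ is arbitrary, and
\[
\eta=K'\left(\omega(\delta)+\frac\eps\delta\right).
\]
\end{description}
Neither $\eps_0$ nor $K'$ depends on $b-a$ or on $d$.
\end{theorem}

\begin{remark}\label{r:rates}
For $\omega(\rho)=\rho^\alpha$, $0<\alpha\le1$, and $0<\eps\le1$, take $\delta=\eps^{1/(1+\alpha)}$ in (ii). This gives $\eta=2K'\eps^{\alpha/(1+\alpha)}$. The case $\alpha=1$ is \eqref{eq:intro}. If $d$ is periodic, the right side of \eqref{eq:osc} is bounded independently of the horizon.
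\end{remark}

\begin{remark}
By the John--Nirenberg inequality \cite{JN}, \eqref{eq:bmo} implies that $|C-C_{[a,b]}|$ exceeds $k\eta$ only on a fraction of $[a,b]$ which is exponentially small in $k$. This holds for every profile and every horizon.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:drift}]
Fix a time $t$ at which the hypothesis on $U^s$ and all the relations of Section~\ref{s:PMP} hold. Put $z=(t,x(t))$, $u=u(t)$ and $\pi=(-H[t],\psi(t))$, and let $\mathcal H=\pi\cdot g+\psi_0L$. Then $\mathcal H(z,v)\le0=\mathcal H(z,u)$ for $v\in\Omega$, and $\dot\pi=-\mathcal H_z(z,u)$ by Theorem~\ref{t:PMP}. Since $C=\pi\cdot\zeta+\psi_0f$,
\[
\dot C=-\mathcal H_z\cdot\zeta+\pi\cdot D\zeta\,g+\psi_0Df\,g .
\]
As $s\to0$ we have $g^s\to g$, $\lambda\to1$ and $U^s\to u$. By \eqref{eq:pull},
\[
\lambda\,\mathcal H\circ h^s=\psi\cdot(\varphi^s-\varphi)+\psi_0(L^s-L)+s\left(\pi\cdot D\zeta\,g+\psi_0Df\,g\right)+o(s).
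\]
Since $U^s\in\Omega$, the left side is at most
\[
\lambda\left[\mathcal H(\Phi^s(z),U^s)-\mathcal H(z,U^s)\right]=s\,\mathcal H_z\cdot\zeta+o(s).
\]
Hence $s\dot C\le-\psi\cdot(\varphi^s-\varphi)-\psi_0(L^s-L)+o(s)$. This holds for both signs of $s$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose that the extremal is $(M',\kappa)$-controllable and that $0<\delta\le1$. Take the constants of \eqref{eq:fund}, with $K'\ge1/e_0$, and put
\[
\eta_0=K\kappa+4K'\left(\omega(\delta)+\eps/\delta\right).
\]
We shall prove \eqref{eq:bmo} and \eqref{eq:osc} with $\eta=K_2\eta_0$, where $K_2$ depends only on $M$. Case (ii) is then the case $\kappa=0$. In case (i) we first choose $\kappa$ with $K_2K\kappa\le\eta/2$. We then take $M'$ from Lemma~\ref{l:unique}, and finally $\eps_0\le1$ with $4K_2K'(\omega(\sqrt{\eps_0})+\sqrt{\eps_0})\le\eta/2$.

If $4\delta>e_0$ or $\eps>e_0$, then $\eta_0\ge1$ and both estimates follow from $|C|\le K$. So let $4\delta\le e_0$ and $\eps\le e_0$. Theorem~\ref{t:fund} gives
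\begin{equation}\label{eq:simple}
\Big|\sum_jc_j\delta_j\Big|\le\eta_0\sum_j\left(|\delta_j|+\delta d_j\right)\qquad\text{if all }|\delta_j|\le4\delta .
\end{equation}
Theorem~\ref{t:drift} gives $|\dot C|\le K\eps\le K\delta\eta_0$. In particular, $|C-c_j|\le K\eta_0$ on $I_j$.

A \emph{block} is a set $\mathcal J$ of consecutive indices. We write $\#\mathcal J$ for its size and $c_{\mathcal J}$ for the arithmetic mean of the $c_j$, $j\in\mathcal J$.

\emph{Mean oscillation.} Given a block, let $\sigma_j$ be the sign of $c_j-c_{\mathcal J}$, and let $\bar\sigma$ be the mean of the $\sigma_j$ over $\mathcal J$. Take $\delta_j=\delta(\sigma_j-\bar\sigma)$ on $\mathcal J$ and $\delta_j=0$ elsewhere. These increments sum to zero, so they define a function $\theta$ which vanishes outside the windows of $\mathcal J$. By \eqref{eq:simple},
\[
\sum_{j\in\mathcal J}|c_j-c_{\mathcal J}|\le3\eta_0\,\#\mathcal J .
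\]
If $|I|\le M$, then \eqref{eq:bmo} follows from the bound on $\dot C$. Otherwise $I$ is covered by the windows of a block with $\#\mathcal J\le3M|I|$, and
\[
\int_I|C-C_I|\le2\int_I|C-c_{\mathcal J}|\le K\eta_0|I| .
\]

\emph{Oscillation.} Let $a_k$ be the largest value of $|c_j-c_{\mathcal J}|$ over all blocks with $\#\mathcal J\le R_k/\delta$ and all $j\in\mathcal J$. The bound on $\dot C$ gives $a_0\le K\eta_0$. We claim that
\begin{equation}\label{eq:step}
a_{k+1}\le a_k+6\eta_0 .
\end{equation}
We may assume that $R_k$ is finite. Choose $s\in[1,R_k]$ with $R_{k+1}=2s/d(s)$, and let $R_k/\delta<\#\mathcal J\le R_{k+1}/\delta$. Then $\delta\,d(s)\,\#\mathcal J\le2s$. Cut $\mathcal J$ into blocks of sizes between $l$ and $2l$, where $l=\lfloor s/(2\delta)\rfloor$. These sizes lie between $s/(4\delta)$ and $s/\delta$.

Take two of these blocks, with $\mathcal J_1$ before $\mathcal J_2$. Let $\theta$ rise from $0$ to $s$ in equal steps over $\mathcal J_1$, stay equal to $s$ between the two blocks, and return to $0$ in equal steps over $\mathcal J_2$. Then $|\delta_j|\le4\delta$ and
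\[
\sum_j|\delta_j|=2s,\qquad \delta\sum_jd_j\le\delta\left(\#\mathcal J_1+\#\mathcal J_2+d(s)\#\mathcal J\right)\le4s .
\]
Since $\sum c_j\delta_j=s(c_{\mathcal J_1}-c_{\mathcal J_2})$, inequality \eqref{eq:simple} gives $|c_{\mathcal J_1}-c_{\mathcal J_2}|\le6\eta_0$. The number $c_{\mathcal J}$ is a convex combination of the means of the small blocks, so it is within $6\eta_0$ of each of them. Each small block has size at most $R_k/\delta$. This proves \eqref{eq:step}.

There are at most $M(b-a)$ windows. Hence $\osc C\le2a_k+K\eta_0\le Kk\eta_0$ for $k=N_d(M\delta(b-a))$. Since $R_{i+1}\ge2R_i$, we have $k\le N_d(\delta(b-a))+\lceil\log_2M\rceil$. As $N_d\ge1$, \eqref{eq:osc} follows.
\end{proof}

\section{Sharpness of the Estimate}

The index $N_d$ gives the true order of the oscillation for each profile.

\begin{theorem}\label{t:sharp}
There are absolute constants $M,M'$ such that for every profile $d\not\equiv0$ there is $c>0$ with the following property. Let $0<\eps\le1$ and $b\ge2/\sqrt\eps$. Then some problem
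\[
\int_0^b\left(\tfrac12u^2+\eps V(t,x)\right)dt\longrightarrow\min,\qquad\dot x=u\in\R,
\]
is $(\eps,d)$-invariant under the translations $x\mapsto x+s$ and has an $M'$-regular minimizer which satisfies {\rm(A)}, with $\omega(\rho)=\rho$ and $B=[-2,2]$, and for which
\[
\osc C\ge c\,\min\left\{1,\ \sqrt\eps\,N_d(\sqrt\eps\,b)\right\}.
\]
\end{theorem}

\begin{proof}
Put $R=\sqrt\eps\,b\ge2$ and $N=N_d(R)$, so that $R_i\le R$ for $i<N$. Let $\chi(\theta)=\min\{\theta^2,|\theta|\}$. Constants $K_d$ depend only on $d$.

\emph{Step 1: two auxiliary functions.} A sufficiently narrow mollification of $d$ is not constant. Translating it, subtracting a constant and multiplying by a constant, we get a smooth function $G$ with $G(0)=0$, $G'(0)=1$, $|G''|\le K_d$ and $|G(\theta+s)-G(\theta)|\le K_dd(s)$. In particular,
\[
|G(\theta)-\theta|\le K_d\chi(\theta).
\]
Next we use the regularization of Lasry and Lions \cite{LL}:
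\[
Q_1(\theta)=\inf_\sigma\left[d(\theta+\sigma)+\sigma^2\right],\qquad Q(\theta)=\sup_\sigma\left[Q_1(\theta+\sigma)-2\sigma^2\right].
\]
Then $0\le Q_1\le Q\le d$ and $|Q(\theta+s)-Q(\theta)|\le d(s)$. The function $Q+2\theta^2$ is convex. The function $Q_1-\theta^2$ is concave, and hence so is
\[
Q(\theta)-2\theta^2=\sup_\sigma\left[Q_1(\theta+\sigma)-(\theta+\sigma)^2-(\theta-\sigma)^2\right].
\]
Thus $Q'$ exists and is $4$-Lipschitz, and $Q(0)=Q'(0)=0$.

We need two lower bounds for $Q$. Separating the cases $|\sigma|\ge d(\theta)/2$ and $|\sigma|<d(\theta)/2$ in the definition of $Q_1$ gives $Q\ge d^2/4$. By subadditivity there is $s_0\in(0,1/4]$ with $d(s_0)>0$, and $d(\theta)+d(\theta+s_0)\ge d(s_0)$ for all $\theta$. Integrating, we get
\begin{equation}\label{eq:Q1}
\int_S\sqrt Q\ge\frac{d(s_0)}8\,|S|\qquad\text{for every interval $S$ with }|S|\ge\tfrac12 .
\end{equation}
Now let $1\le i<N$. By definition, $d(s)\ge2s/R_i$ for $1\le s\le R_{i-1}$. By subadditivity this also holds for $0<s<1$, since an integer multiple of $s$ lies in $[1,2]$. Separating the cases $|\sigma|\ge|\theta|/2$ and $|\sigma|<|\theta|/2$, and using $R_i\ge4$, we get
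\begin{equation}\label{eq:Q2}
Q(\theta)\ge\chi(\theta)/R_i\qquad\text{for }|\theta|\le R_{i-1}/2 .
\end{equation}

\emph{Step 2: a Hardy-type inequality.} For every Lipschitz $\theta:[0,R]\to\R$ with $\theta(0)=0$ we claim that
\begin{equation}\label{eq:hardy}
\sum_{i=0}^{N-1}\frac1{R_i}\int_{R_i/2}^{R_i}\chi(\theta)\,dt\le K_d\int_0^R\left(\dot\theta^2+Q(\theta)\right)dt .
\end{equation}
Let $Y_i$ be the $i$-th term on the left and $\Theta_i=\max_{[0,R_i]}|\theta|$. Then $Y_i\le\min\{\Theta_i,\Theta_i^2\}$. For $i\le1$ we use $\Theta_i^2\le R_i\int\dot\theta^2$. For $i\ge2$ there are three cases.

If $\Theta_i\le R_{i-1}/2$, then $Y_i\le\int_{R_i/2}^{R_i}Q(\theta)\,dt$ by \eqref{eq:Q2}. These intervals do not overlap.

If $\Theta_i>R_{i-1}/2$ and $\Theta_{i-2}\le\Theta_i/2$, then on $[R_{i-2},R_i]$ the function $\theta$ sweeps an interval of length at least $\Theta_i/2\ge1/2$. By \eqref{eq:Q1},
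\[
Y_i\le\Theta_i\le K_d\int_{R_{i-2}}^{R_i}|\dot\theta|\sqrt{Q(\theta)}\,dt\le K_d\int_{R_{i-2}}^{R_i}\left(\dot\theta^2+Q(\theta)\right)dt .
\]
Almost every point lies in at most two of these intervals.

If $\Theta_i>R_{i-1}/2$ and $\Theta_{i-2}>\Theta_i/2$, then $\Theta_i>R_{i-2}$ and
\[
Y_i\le\frac{\Theta_i^2}{R_{i-2}}\le\frac{4\Theta_{i-2}^2}{R_{i-2}}\le8\int_{R_{i-2}}^{2R_{i-2}}\Big(\frac1t\int_0^t|\dot\theta|\Big)^2dt .
\]
These intervals do not overlap, so by Hardy's inequality the sum of such terms is at most $32\int_0^R\dot\theta^2$. This proves \eqref{eq:hardy}.

\emph{Step 3: the problem.} Fix a smooth $\beta\ge0$ with support in $[1/2,1]$ and integral $1$. Let $c\in(0,1]$ be small, and put $c'=c\min\{1,1/(\sqrt\eps N)\}$. Define $y$ by
\[
\ddot y(t)=c'\sum_{i=0}^{N-1}\frac1{R_i}\,\beta\Big(\frac t{R_i}\Big),\qquad y(0)=\dot y(0)=0 .
\]
Put
\[
W(t,\theta)=\ddot y(t)G(\theta)+\tfrac12Q(\theta),\qquad V(t,x)=W\left(\sqrt\eps\,t,\ x-y(\sqrt\eps\,t)\right).
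\]
If $c$ is small in terms of $d$, then $|V(t,x+s)-V(t,x)|\le d(s)$. So the problem is $(\eps,d)$-invariant.

Let $x(t)=y(\sqrt\eps\,t)$. A competitor with the same endpoints has the form $x(t)+\theta(\sqrt\eps\,t)$ with $\theta(0)=\theta(R)=0$. After an integration by parts, its cost minus that of $x$ is
\[
\sqrt\eps\int_0^R\left(\tfrac12\dot\theta^2+\tfrac12Q(\theta)+\ddot y\,(G(\theta)-\theta)\right)dt .
\]
By \eqref{eq:hardy} this is nonnegative when $c$ is small in terms of $d$. Hence $x$ is a minimizer. Along it,
\[
C=\psi=u=\sqrt\eps\,\dot y(\sqrt\eps\,t)
\]
increases from $0$ to $c'\sqrt\eps N=c\min\{1,\sqrt\eps N\}\le1$.

For small $c$, the functions $W,W_t,W_\theta$ are bounded by $1$ and $W_\theta$ is $3$-Lipschitz in $\theta$. Together with $0\le u\le1$, this gives (A) with an absolute $M$ and windows of length between $1$ and $2$. The controls $u_w=u+w/|I_j|$ show that the extremal is regular with an absolute $M'$.
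\end{proof}

\section{Illustrative Examples}

The next proposition reduces regularity to a rank condition.

\begin{proposition}\label{p:regular}
Let a normal extremal be bounded by $(M,\omega,B)$. Suppose that on each window $I_j$ one of the following holds.
\begin{description}
\item[(a)] There is a measurable set $S\subseteq I_j$ such that, for $t\in S$, the ball of radius $1/M$ about $u(t)$ lies in $\Omega\cap B$. The Gramian
\[
\mathcal W=\int_S\Gamma(t_j,t)\varphi_u\varphi_u^T\Gamma(t_j,t)^Tdt,
\]
taken along the extremal, has an inverse of norm at most $M$.
\item[(b)] There are disjoint intervals $(\vartheta_i-1/M,\vartheta_i+1/M)\subseteq I_j$, $i=1,\dots,n$, on whose left and right halves $u$ takes constant values $u_i^-$ and $u_i^+$. Put
\[
k_i(t)=\Gamma(t_j,t)\left[\varphi(t,x(t),u_i^-)-\varphi(t,x(t),u_i^+)\right].
\]
The matrix $\mathcal S$ with columns $k_i(\vartheta_i)$ has an inverse of norm at most $M$.
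\end{description}
Then the extremal is $M'$-regular, with $M'$ depending only on $n,M,\omega,B$.
\end{proposition}

\begin{proof}
In case (a), let $u_w=u+\varphi_u^T\Gamma(t_j,t)^T\mathcal W^{-1}w$ on $S$ and $u_w=u$ elsewhere. Then $|u_w-u|\le K|w|$, so $u_w$ takes values in $\Omega\cap B$ for small $w$. By maximality, $H_u=0$ almost everywhere on $S$. Taylor's formula bounds both $|\Delta_j(u_w)-w|$ and $E_j(u_w)$ by $K|w|\omega(|w|)$.

In case (b), let $\sigma=\mathcal S^{-1}w$, and obtain $u_w$ by moving the switch at $\vartheta_i$ to $\vartheta_i+\sigma_i$. Then $\|u_w-u\|_{L^1}\le\operatorname{diam}(B)\sum|\sigma_i|$. The $k_i$ are $K$-Lipschitz, so $|\Delta_j(u_w)-w|\le K|w|^2$. The function $H(t,x(t),u_i^+)-H(t,x(t),u_i^-)$ is $K$-Lipschitz. It is nonpositive just before $\vartheta_i$ and nonnegative just after, so it vanishes at $\vartheta_i$. Hence $E_j(u_w)\le K|w|^2$.

In both cases it remains to take $M'$ large enough.
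\end{proof}

\begin{example}[$n=4$, $m=2$]
We return to Example~\ref{ex:rot}, with $\eps\le1$ and $b-a\ge1$. Consider any minimizer with $|x|,|u|\le\varrho$. The maximum principle gives
\[
\psi_2=-2\psi_0u,\qquad\psi_1=-\dot\psi_2,\qquad\ddot\psi_2=P(t)^T\psi_2,
\]
where $P$ is the derivative of $-|x_1|^2x_1+\eps k$ in $x_1$. So $\psi_0\ne0$, and for $\psi_0=-1$ the costate is bounded in terms of $\varrho$. Take windows of length between $1$ and $2$, and let $B$ be the ball of radius $\varrho+1$ about the origin.

The linearized system is $\ddot r=P(t)r+v$. A cubic polynomial $r$ steers it on a window from $0$ to any $w\in\R^4$, with $\|v\|_{L^2}\le K_\varrho|w|$. By the Cauchy--Schwarz inequality, $w\cdot\mathcal Ww\ge|w|^2/K_\varrho^2$, so (a) holds. Let $O$ be the rotation by $\pi/2$. Theorem~\ref{t:main} gives, with a larger $K_\varrho$,
\[
\osc\left(\psi_1\cdot Ox_1+\psi_2\cdot Ox_2\right)\le K_\varrho\sqrt\eps .
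\]
The constant does not depend on the horizon or on the force $k$. For $\eps=0$ this is the first integral of \cite[Example~5.2]{Torres}.

Time translations can be used as well, with $C=-H[t]$. They give $\osc H\le K_\varrho\sqrt\eps\log(2+\sqrt\eps(b-a))$, and $\osc H\le K_\varrho\sqrt\eps$ if $k$ is $2\pi$-periodic in $t$.
\end{example}

In the next example the controls are bang-bang, and the a priori bounds follow from the theorem itself.

\begin{example}[$n=1$, $m=1$]
Let $\dot x=u\in[-1,1]$ and $L=u\sin t+\eps V(t,x)$, with $\eps\le1/2$. Assume that $V$ is $C^2$, $2\pi$-periodic in $x$, and bounded by $1$ together with its first and second derivatives. The problem is $(2\eps,d_{\rm per})$-invariant under translations of $x$.

Along a normal minimizer we have $C=\psi$ and $|\dot\psi|\le\eps$, and $u$ is the sign of $\psi-\sin t$ where this is not zero. Suppose that $|\psi|\le1/2$ on a subinterval. There, each interval $[2\pi l-\pi/4,2\pi l+\pi/4]$, $l\in\mathbb Z$, contains exactly one switch, at distance at least $\pi/12$ from its ends. So (b) holds on windows of length between $3\pi$ and $6\pi$. Restrictions of minimizers are minimizers. Hence $\psi$ oscillates by at most $K_0\sqrt\eps$ on the subinterval, with $K_0$ an absolute constant; for lengths below $3\pi$ this follows from $|\dot\psi|\le\eps$.

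If $|\psi(a)|\le1/4$ and $K_0\sqrt\eps<1/4$, then $|\psi|$ can never reach $1/2$. Thus $|\psi(t)-\psi(a)|\le K_0\sqrt\eps$ on all of $[a,b]$.
\end{example}

\begin{example}[a profile of intermediate growth]\label{ex:qp}
Let $k\ge2$, and let $\nu\in\R^k$ be a unit vector with $|l\cdot\nu|\ge c|l|^{-\gamma}$ for all $l\in\mathbb Z^k\setminus\{0\}$, where $c,\gamma>0$. The profile $d(s)=\min\{1,\dist(s\nu,\mathbb Z^k)\}$ describes a perturbation which is quasi-periodic along the orbits of the symmetry. We show that $N_d(R)$ is of order $\log\log R$. Constants $K_\nu$ depend on $\nu$.

For $s\ge1$ write $s\nu=l+e$, with $l$ a nearest lattice point. Then $|l_2\nu_1-l_1\nu_2|\le|e|$, and $|e|\ge|\nu_1|$ if $l_1=l_2=0$. So $d(s)\ge s^{-\gamma}/K_\nu$ and $R_{i+1}\le K_\nu R_i^{1+\gamma}$.

Conversely, fix an integer $j>k+\gamma$. For small $\rho$ take a smooth $\beta\ge0$ on $\R^k/\mathbb Z^k$, of mean $1$, supported within distance $\rho$ of $0$, with Fourier coefficients at most $K_\nu(\rho|l|)^{-j}$. Termwise integration gives $\int_{R/2}^R\beta(s\nu)\,ds\ge R/2-K_\nu\rho^{-j}$. So for large $R$ some $s\in[R/2,R]$ has $d(s)\le K_\nu R^{-1/j}$, and $R_{i+1}\ge R_i^{1+1/j}/K_\nu$. For large $i$ the ratio $\log R_{i+1}/\log R_i$ therefore lies between two constants greater than $1$, which proves the claim.
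\end{example}

The last three examples concern the hypotheses and the exponent in Theorem~\ref{t:main}. In all of them $n=1$, the problem is $(2\eps,d_{\rm per})$-invariant under translations of $x$, and $C=\psi$.

\begin{example}[minimality is needed]\label{ex:extremal}
Let $\dot x=u\in\R$ and $L=\frac12u^2+\eps\sin(x-\eps t^2/2)$ on $[0,1/\eps]$. Then $x=\eps t^2/2$, $u=\psi=\eps t$ is a normal extremal. It is bounded and regular with absolute constants, but $\osc C=1$.
\end{example}

\begin{example}[uniqueness on windows is needed]
Let $\Omega=[0,1]^2$, $\dot x=u_1-u_2$ and $L=u_1+u_2+\eps\sin x$ on $[0,2/\eps]$. The pair $x\equiv0$, $u\equiv0$ is a minimizer, because every competitor satisfies
\[
\int(u_1+u_2)\,dt\ge2\max|x|\ge\int\eps|\sin x|\,dt .
\]
A normal costate must satisfy $|\psi|\le1$ and $\dot\psi=\eps$. The only one is $\psi=\eps t-1$, and $\osc C=2$. Here (A) holds with absolute constants. The costate is unique on the whole interval, but not on shorter windows.
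\end{example}

\begin{example}[the exponent in Remark~\ref{r:rates} is sharp]
Let $0<\alpha\le1$, $\dot x=u\in\R$ and $L=|u|^{1+\alpha}/(1+\alpha)+\eps\sin^2(x/2)$. Put
\[
P(x)=\left((1+1/\alpha)\,\eps\sin^2(x/2)\right)^{\alpha/(1+\alpha)} .
\]
Young's inequality gives $L\ge P(x)u$, with equality for $u=P(x)^{1/\alpha}$. The integral of $P(x)\dot x$ depends only on the endpoints. So the solution of $\dot x=P(x)^{1/\alpha}$ which runs from $\pi/2$ to $\pi$ is a minimizer. For small $\eps$ it is bounded and regular, with $\omega(\rho)=\rho^\alpha$ and constants independent of $\eps$. Its costate is $\psi=P(x)$, whose oscillation is a fixed positive multiple of $\eps^{\alpha/(1+\alpha)}$.
\end{example}

\end{document}
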